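# Identification for Tree-Shaped Structural Causal Models with Hidden Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tree-shaped linear structural causal model (SCM), the direct effects form a directed tree and the confounding is arbitrary. If all variables are observed, every parameter has one, two, or infinitely many solutions, and the case can be determined in polynomial time (Gupta and Bläser 2024; van der Zander 2026). We ask what remains of this when some nodes of the tree are not observed. We show that one hidden node is enough to produce any number of solutions and to make computing this number #P-hard. With many hidden nodes, deciding whether a parameter has a rational formula is at least as hard as graph isomorphism, and deciding whether it is generically identifiable is $\forall\mathbb R$-complete. The latter holds for trees of depth three, even if the parameter is known to be one of two explicit square root expressions in sixteen covariances.

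## 1 Introduction

A linear structural causal model (SCM) describes random variables $V_0,\dots,V_n$ by linear equations with correlated errors (Bollen 1989; Pearl 2009). It is *tree-shaped* if each variable other than $V_0$ has exactly one direct cause:

$$V_0=\epsilon_0,\qquad V_i=\lambda_iV_{p(i)}+\epsilon_i\quad\text{with } p(i)<i .$$

The errors are centered normal with covariance matrix $\Omega=(\omega_{i,j})$. We draw directed edges $p(i)\to i$, and a bidirected edge $i\leftrightarrow j$ whenever $\omega_{i,j}$ may be nonzero. If $\Lambda$ has the entry $\lambda_i$ in position $(p(i),i)$, the covariance matrix $\Sigma=(\sigma_{i,j})$ of the variables is

$$\Sigma=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.\tag{1}$$

The identification problem asks which of the $\lambda_i$ can be recovered from the covariances.

For general SCMs, there are efficient sufficient conditions such as the half-trek criterion (Foygel, Draisma, and Drton 2012). Complete methods use Gröbner bases (García-Puente, Spielvogel, and Sullivant 2010) or polynomial space (Dörfler et al. 2024). Trees are much easier. Van der Zander et al. (2022) identify their parameters from cycles of missing bidirected edges. Gupta and Bläser (2024) view a missing edge as a Möbius transform between two parameters and compose these transforms along cycles. They obtain a complete randomized polynomial-time algorithm and show that every parameter has one, two, or infinitely many solutions. Briefs and Bläser (2025) improve the running time, and van der Zander (2026) gives a graphical criterion that can be checked deterministically in time $O(n^2)$.

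These results need the covariances of all nodes of the tree. In applications, some nodes often cannot be measured. For example, let $V_0$ be an unobserved ability that causes two test scores $V_1,V_2$ and the length of schooling $V_3$. Let $V_3$ cause the income $V_4$, and allow $0\leftrightarrow4$. If the edges $1\leftrightarrow4$ and $2\leftrightarrow4$ are missing, then $\operatorname{Cov}(V_i,\epsilon_4)=\lambda_i\omega_{0,4}$ for $i=1,2$, and hence

$$\frac{\sigma_{2,4}-\lambda_4\sigma_{2,3}}{\sigma_{1,4}-\lambda_4\sigma_{1,3}}=\frac{\lambda_2}{\lambda_1}.\tag{2}$$

This is again a Möbius transform, so one might expect the theory to carry over.

The known special cases support this expectation. Latent trees without confounding are well understood, see Zwiernik (2017). For one latent factor whose indicators have correlated errors, there is a simple complete criterion (Stanghellini 1997; Vicard 2000). For general graphs with latent factors, sufficient criteria are given by Barber et al. (2022) and Hochsprung et al. (2026). To our knowledge, trees with both hidden nodes and arbitrary confounding have not been studied.

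### 1.1 Our Results

We show that the theory does not carry over, and we determine the complexity of generic identifiability for trees with hidden nodes. The parameter to be identified always belongs to an edge between two *observed* nodes. Thus the arbitrary scale and sign of a hidden variable play no role.

First, we hide only the root of a tree of depth two. Ratios as in (2) multiply to one around a cycle, so we obtain *products* of Möbius transforms in addition to compositions. The number of solutions of one parameter can then be the permanent of a given matrix (Theorem 6). Every number occurs, and computing it is #P-hard. For a given covariance matrix, deciding whether the solution is unique is $\forall\mathbb R$-hard.

Second, with more hidden nodes, we encode the true and an alternative parameter vector as the two coordinates of a configuration of points in the plane. Cycles of missing edges become multiplicative relations between slopes (Lemma 11). From this we derive that telling one solution from two is at least as hard as graph isomorphism (Theorem 13).

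Third, generic identifiability is $\forall\mathbb R$-complete, and in particular coNP-hard (Theorem 15). The last step of the algorithm by Gupta and Bläser has two explicit candidates for a parameter and tests which of them extend to the whole model. With hidden nodes, this step alone is $\forall\mathbb R$-hard.

The closest earlier hardness result is by Dörfler et al. (2024). They prove $\forall\mathbb R$-hardness for fully observed SCMs of unbounded in-degree when the covariance matrix is part of the input. We borrow their ideas of programming equations into covariances (Section 3) and of planting a solution (Corollary 8), as well as their upper bound argument. In Theorems 13 and 15, the covariances are generic, so the whole instance has to be encoded in a graph of in-degree one. The connection between permanents and multilinear systems is classical (Morgan and Sommese 1987; Dyer, Gritzmann, and Hufnagel 1998). We leave open whether generic identifiability is hard when the number of hidden nodes is bounded.

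## 2 Preliminaries

A *tree-shaped SCM with hidden nodes* is a mixed graph $M=(V,D,B)$, where $(V,D)$ is a directed tree with root $0$, together with a set $O\subseteq V$ of observed nodes. A pair of distinct nodes that is not in $B$ is a *missing edge*.

A parameter vector $\theta=(\Lambda,\Omega)$ has $N=|D|+|B|+|V|$ entries, since $\Omega$ is symmetric and vanishes at the missing edges. Let $\Theta\subseteq\mathbb R^N$ be the open set on which $\Omega$ is positive definite. For every $\theta\in\mathbb C^N$, we write $\Sigma_O(\theta)$ for the $O\times O$ block of (1). A statement holds *generically* if it holds outside the zero set of a nonzero polynomial.

### 2.1 Counting Solutions

Fix an observed node $j$ with an observed parent. For $\theta\in\Theta$, let

$$\begin{aligned}
\operatorname{Sol}_{\mathbb R}(\theta)&=\{\lambda'_j:\theta'\in\Theta,\ \Sigma_O(\theta')=\Sigma_O(\theta)\},\\
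\operatorname{Sol}_{\mathbb C}(\theta)&=\{\lambda'_j:\theta'\in\mathbb C^N,\ \Sigma_O(\theta')=\Sigma_O(\theta)\}.
\end{aligned}$$

Primed quantities always belong to $\theta'$.

**Definition 1.** The parameter $\lambda_j$ is *generically identifiable* if $|\operatorname{Sol}_{\mathbb R}(\theta)|=1$ for generic $\theta\in\Theta$. Its *degree* is the generic value of $|\operatorname{Sol}_{\mathbb C}(\theta)|$.

The degree is well defined, possibly infinite, and can be read off on any nonempty open subset of $\Theta$. It is $1$ iff $\lambda_j$ is a rational function of the observed covariances. See García-Puente, Spielvogel, and Sullivant (2010) and Foygel, Draisma, and Drton (2012) for these standard notions.

In a fully observed tree, the real and the complex count agree. If they are finite, the solutions are given by *FASTPs*, that is, expressions $\frac{a+b\sqrt s}{c+d\sqrt s}$ with polynomials $a,b,c,d,s$ in the covariances (Gupta and Bläser 2024).

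### 2.2 The Existential Theory of the Reals

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of an existential sentence over the ordered field $\mathbb R$. Their complements form $\forall\mathbb R$, and $\mathsf{coNP}\subseteq\forall\mathbb R\subseteq\mathsf{PSPACE}$. Deciding whether an integer polynomial of degree at most four has a real zero is $\exists\mathbb R$-complete (Schaefer and Štefankovič 2017).

Let $\chi$ be an alternating map from the ordered triples of distinct elements of $\{1,\dots,m\}$ to $\{+1,-1\}$. It is *realizable* if there are points $P_1,\dots,P_m\in\mathbb R^2$, no three on a line, such that each triangle $P_aP_bP_c$ has orientation $\chi(a,b,c)$.

**Theorem 2** (Mnëv 1988; Shor 1991; see Matoušek 2014). *Deciding whether $\chi$ is realizable is $\exists\mathbb R$-complete.*

**Theorem 3** (Koiran 1999; see Dörfler et al. 2024, Lemma 9). *Given $d$ and a semialgebraic set described by an existential formula, deciding whether the set has dimension at least $d$ is in $\exists\mathbb R$.*

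## 3 Products of Möbius Transforms

We begin with the equations that a hidden root can express.

**Definition 4.** A *product system* in variables $t_v$ consists of equations

$$\prod_{f\in F_k}\ell_f(t_{v(f)})=\prod_{f\in F_k}\tilde\ell_f(t_{v(f)}).$$

The $F_k$ are disjoint index sets of size at least two, and $\ell_f,\tilde\ell_f$ are real polynomials of degree at most one. We call the indices $f$ *factors*. The sets $F_k$ and the map $f\mapsto v(f)$ are the *shape* of the system.

For a given shape, we build a model in which only the root is hidden. It has a path $0\to q_v\to j_v$ for each variable. For each factor, it has a path $0\to q_f\to j_f$ and a leaf $0\to i_f$. Order each $F_k$ cyclically, and let $f^+$ be the successor of $f$. The missing edges are

$$j_f\leftrightarrow j_{v(f)},\qquad j_f\leftrightarrow i_f,\qquad j_f\leftrightarrow i_{f^+}$$

for all factors $f$. All other bidirected edges are present.

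Write $t_v=\lambda_{j_v}$, $s_f=\lambda_{j_f}$, $d_f=\lambda_{i_f}$, and $c_f=\sigma_{0,j_f}-s_f\sigma_{0,q_f}$. With $v=v(f)$, define

$$\nu_f(t)=\sigma_{j_f,j_v}-t\sigma_{j_f,q_v},\qquad \delta_f(t)=\sigma_{q_f,j_v}-t\sigma_{q_f,q_v}.$$

The matrix $\Omega=(I-\Lambda)^T\Sigma(I-\Lambda)$ vanishes at the three missing edges of $f$ iff

$$\begin{aligned}
s_f\,\delta_f(t_v)&=\nu_f(t_v),\\
\sigma_{i_f,j_f}-s_f\sigma_{i_f,q_f}&=d_fc_f,\\
\sigma_{i_{f^+},j_f}-s_f\sigma_{i_{f^+},q_f}&=d_{f^+}c_f.
\end{aligned}\tag{3}$$

For a real symmetric $O\times O$ matrix $\Sigma_O$, let $\mathcal P(\Sigma_O)$ be the product system with

$$\ell_f=\sigma_{i_f,j_f}\delta_f-\sigma_{i_f,q_f}\nu_f,\qquad \tilde\ell_f=\sigma_{i_{f^+},j_f}\delta_f-\sigma_{i_{f^+},q_f}\nu_f .$$

A solution is *proper* if none of the $\delta_f,\ell_f,\tilde\ell_f$ vanishes at it.

**Lemma 5.**

1. *If $\theta\in\mathbb C^N$ and $\Sigma_O(\theta)=\Sigma_O$, then $t=(\lambda_{j_v})_v$ solves $\mathcal P(\Sigma_O)$.*
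2. *If $\Sigma_O$ is positive definite, every proper real solution arises in this way from some $\theta\in\Theta$.*
3. *Every product system of the given shape equals $\mathcal P(\Sigma_O)$ for a positive definite $\Sigma_O$ with all $\delta_f=1$. For rational coefficients, $\Sigma_O$ can be computed in polynomial time.*

*Proof.* By (3), we have $\ell_f=\delta_fd_fc_f$ and $\tilde\ell_f=\delta_fd_{f^+}c_f$ at $t$. Multiplying over $f\in F_k$ gives the first item.

For the second item, evaluate all polynomials at the proper solution and put $s_f=\nu_f/\delta_f$. Set $d_f=1$ for one factor of each $F_k$, and continue with $d_{f^+}=d_f\tilde\ell_f/\ell_f$. The $k$th equation says that this is consistent around the cycle. With $c_f=\ell_f/(\delta_fd_f)$, the equations (3) hold.

Now extend $\Sigma_O$ to the root. Let $\sigma_{0,j_f}=c_f$, and let $\sigma_{0,i}=0$ for all other observed $i$. For large $\sigma_{0,0}$, the extension $\Sigma$ is positive definite. Choose the coefficients of the edges $0\to q_v$ and $0\to q_f$ arbitrarily. Then $(I-\Lambda)^T\Sigma(I-\Lambda)$ is positive definite and vanishes at all missing edges.

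For the third item, note that $\nu_f,\delta_f,\ell_f,\tilde\ell_f$ involve eight distinct off-diagonal entries, and no other factor uses them. Four of them can be set so that $\nu_f(t)=t$ and $\delta_f(t)=1$. Up to sign, the other four are then the coefficients of $\ell_f$ and $\tilde\ell_f$. Set the remaining off-diagonal entries to zero and choose a positive dominant diagonal. ∎

## 4 Identification with One Hidden Node

**Theorem 6.** *Let $A$ be an $n\times n$ matrix of nonnegative integers, given in unary, with row sums at least two and permanent $\operatorname{per}A>0$. In polynomial time, one can construct a tree-shaped SCM of depth two, in which only the root is hidden, with a parameter of degree $\operatorname{per}A$. Moreover, $|\operatorname{Sol}_{\mathbb R}(\theta)|=\operatorname{per}A$ on a nonempty open subset of $\Theta$.*

*Proof.* We use variables $t_0,\dots,t_n$. For $1\le k,v\le n$, the set $F_k$ has $A_{k,v}$ factors with variable $t_v$. The set $F_0$ has one factor $f_v$ for each $t_v$, $0\le v\le n$. The parameter to be identified is $t_0$. Choose distinct real numbers $r_f$ and consider the system with

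$$\ell_f(t)=t-r_f,\qquad \tilde\ell_f(t)=\varepsilon .$$

We homogenize each $\ell_f$ and $\tilde\ell_f$ to a binary linear form, so that solutions lie in the compact space $(\mathbb P^1_{\mathbb C})^{n+1}$.

Let $\varepsilon=0$ first. At a solution, some $\ell_f$ vanishes in each of the $n+1$ equations. Since the $r_f$ are distinct, each of the $n+1$ variables makes at most one $\ell_f$ vanish. Hence solutions correspond bijectively to choices of one factor per equation such that every variable is used once. The variable $t_0$ must be used by $F_0$, so there are $\operatorname{per}A$ solutions. They are finite and real. At each of them, the Jacobian has exactly one nonzero entry in every row and column.

By the implicit function theorem, every system with sufficiently close coefficients has exactly one solution near each of these points. By compactness, it has no others. If the coefficients are real, these solutions are fixed by complex conjugation and hence are real.

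Next we separate the solutions by $t_0$. For $\varepsilon=0$, their coordinates $(t_1,\dots,t_n)$ are distinct vectors that do not depend on the $r_{f_v}$. We can therefore choose the $r_{f_v}$ so that $h(t)=\prod_{v=1}^n(t_v-r_{f_v})$ takes distinct nonzero values on them. For small $\varepsilon\ne0$, the values

$$t_0=r_{f_0}+\varepsilon^{n+1}/h(t)$$

are then distinct, and no $\ell_f$ or $\tilde\ell_f$ vanishes at a solution.

Fix such an $\varepsilon$ and take the matrix from Lemma 5(3). For all $\Sigma_O$ in a neighbourhood of it, $\mathcal P(\Sigma_O)$ has exactly $\operatorname{per}A$ solutions. They are real and proper and have distinct values of $t_0$. The preimage of this neighbourhood in $\Theta$ is open, and it is nonempty by Lemma 5(2). On this preimage, $\operatorname{Sol}_{\mathbb R}$ and $\operatorname{Sol}_{\mathbb C}$ both have $\operatorname{per}A$ elements by Lemma 5(1) and 5(2). ∎

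**Corollary 7.** *In tree-shaped SCMs with one hidden node, every degree $k\ge2$ occurs, the degree can be exponential in the number of nodes, and computing it is #P-hard.*

*Proof.* For the first two claims, take $A=(k)$ and $A=2I$. The permanent of a $0/1$ matrix is #P-hard (Valiant 1979). Whether it is zero can be decided by bipartite matching. A row with a single $1$ can be deleted together with the column of this $1$. Repeating this leaves either the empty matrix or an instance of Theorem 6 with the same permanent. ∎

Lemma 5 also applies when the covariances are part of the input.

**Corollary 8.** *Given a tree-shaped SCM with one hidden node and a rational matrix that is promised to be $\Sigma_O(\theta)$ for some $\theta\in\Theta$, it is $\forall\mathbb R$-hard to decide whether $|\operatorname{Sol}_{\mathbb R}(\theta)|=1$.*

*Proof.* Let $p$ be an integer polynomial of degree at most four. In the equation $p=0$, replace every variable by a difference of two new ones, move the negative terms to the other side, and add $1$ to both sides. Evaluating both sides step by step gives equations of the forms $a=1$, $a=b$, $ab=c$, and $a+b=c$. They have a positive solution if $p$ has a real zero, and no real solution otherwise.

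Add a variable $t$ with $t(3-t)=2$, so that $t\in\{1,2\}$. Replace each $a+b=c$ by $au=b$ and $a(1+u)=ct$, where $u$ is new. After padding with constant factors $1$, this is a product system.

Setting $t=2$ and all other variables to $1$ gives a proper solution. If $p$ has a real zero, there is a proper solution with $t=1$. Otherwise, there is no real solution with $t=1$. Now apply Lemma 5, with $t$ as the parameter to be identified. ∎

## 5 Slope Systems

In the models above, every factor has its own covariances, so generic covariances give unrelated factors. To encode a decision problem in the graph alone, we need equations whose coefficients are tied together. Additional hidden nodes provide them.

**Definition 9.** A *slope system* $\mathcal S$ has a finite set of *points*, each red or blue. A *pair* $e=(g,h)$ consists of a red point $g$ and a blue point $h$. The system has a distinguished pair $e^*$ and a list of equations

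$$\rho_{e_1}\cdots\rho_{e_r}=\rho_{e_{r+1}}\cdots\rho_{e_s},\qquad 1\le r\le s.\tag{4}$$

An empty product is $1$. We assume that every point belongs to $e^*$ or to a pair in an equation.

Let $x=(x_g)$ be a vector of distinct real abscissae and let $K\in\{\mathbb R,\mathbb C\}$. A *solution over $K$* is a vector of ordinates $y_g\in K$ such that the slopes

$$\rho_{g,h}=\frac{y_g-y_h}{x_g-x_h}$$

of all occurring pairs, including $e^*$, are nonzero and satisfy (4). We write $\operatorname{Val}_K(x)$ for the set of values of $\rho_{e^*}$ in these solutions.

The choice $y=x$ is always a solution. It will correspond to the true parameters.

### 5.1 The Model of a Slope System

The hidden nodes of the model $M(\mathcal S)$ are the root $0$, a child $z$ of the root, and one child of $z$ for each point $g$, which we also call $g$. The observed nodes are the nodes $q,j$ of a path $0\to q\to j$ and further leaves, called *indicators*. Each indicator is a child of the root or of a point.

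The only bidirected edges at hidden nodes are $0\leftrightarrow j$ and $z\leftrightarrow g$ for all points $g$. Between observed nodes, all bidirected edges are present unless we declare them missing.

Let $u,v$ be indicators of the root, possibly equal. A *wire* for $e=(g,h)$ from $u$ to $v$ consists of new indicators $a$ of $g$, $b$ of $h$, and $c$ of the root, with the missing edges

$$u\leftrightarrow a\leftrightarrow b\leftrightarrow c\leftrightarrow v .$$

For each equation (4), we create new indicators $u_1,\dots,u_s$ of the root and put $u_{s+1}=u_1$. We add a wire for $e_k$ from $u_k$ to $u_{k+1}$ if $k\le r$, and from $u_{k+1}$ to $u_k$ otherwise.

Finally, we create indicators $u^*,v^*$ of the root and a wire for $e^*$ from $u^*$ to $v^*$. We declare $u^*\leftrightarrow j$ and $v^*\leftrightarrow j$ missing. The tree has depth three, and the parameter to be identified is $\lambda_j$.

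### 5.2 The Covariances

Let $d_i$ be the product of the coefficients on the directed path from $0$ to $i$. For distinct points $g,h$, we have

$$\sigma_{g,h}=\lambda_g\lambda_h(\lambda_z^2\omega_{0,0}+\omega_{z,z})+\lambda_h\omega_{z,g}+\lambda_g\omega_{z,h}.$$

We define the abscissae of a parameter vector by

$$x_g(\theta)=\pm\left(\frac12+\frac{\lambda_g\omega_{z,z}+2\omega_{z,g}}{2\lambda_g\lambda_z^2\omega_{0,0}}\right),$$

with the plus sign for red points and the minus sign for blue points. Then distinct indicators $i,k$ satisfy

$$\sigma_{i,k}-\omega_{i,k}=\begin{cases}d_id_k\,\omega_{0,0}&\text{if } p(i)=0\text{ or }p(k)=0,\\ d_id_k\,\omega_{0,0}\,(x_g-x_h)&\text{if } p(i)=g\text{ is red and }p(k)=h\text{ is blue.}\end{cases}\tag{5}$$

Every indicator $i$ of the root satisfies

$$\sigma_{i,j}-\lambda_j\sigma_{i,q}-\omega_{i,j}=d_i\,\omega_{0,j}.\tag{6}$$

Both formulas hold for an arbitrary $O\times O$ block of $\Omega$. By (5), a wire for $(g,h)$ from $u$ to $v$ makes the following quantity observable:

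$$\kappa:=\frac{\sigma_{a,b}\,\sigma_{c,v}}{\sigma_{u,a}\,\sigma_{b,c}}=(x_g-x_h)\,\frac{d_v}{d_u}.\tag{7}$$

Such alternating products are the standard tool for one-factor models (Stanghellini 1997; Vicard 2000). Here they pick up the additional factor $x_g-x_h$.

Put $\alpha=\sigma_{u^*,q}/d_{u^*}$ and $\beta=\sigma_{v^*,q}/d_{v^*}$. We call $\theta\in\Theta$ *regular* if all $\lambda_i$ are nonzero, the $x_g(\theta)$ are distinct, $\omega_{0,j}\neq0$, and $\alpha\ne\beta$. In this case,

$$\mu_\theta(\rho)=\lambda_j+\omega_{0,j}\,\frac{\rho-1}{\beta\rho-\alpha}$$

is an invertible Möbius transform with $\mu_\theta(1)=\lambda_j$.

**Observation 10.** Every real vector occurs as $x(\theta)$: choose the $\omega_{z,g}$ accordingly and the $\omega_{g,g}$ large. Furthermore, $\alpha=\lambda_q\omega_{0,0}+\omega_{u^*,q}/d_{u^*}$, and $\omega_{u^*,q}$ appears neither in $\beta$ nor in $x(\theta)$. Hence a generic $\theta$ is regular, has generic abscissae, and satisfies $\beta\varphi(x(\theta))\ne\alpha$ for any fixed rational function $\varphi$.

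### 5.3 Solutions Correspond to Slopes

Let $\theta^{(\tau)}$ arise from $\theta$ by adding $\tau\ge0$ to the error variance of every observed node.

**Lemma 11.** *Let $\theta$ be regular and $x=x(\theta)$.*

1. *For $K\in\{\mathbb R,\mathbb C\}$, every element of $\operatorname{Sol}_K(\theta)$ equals $\mu_\theta(\rho)$ for some $\rho\in\operatorname{Val}_K(x)$.*
2. *Let $\beta\rho\ne\alpha$. If $\rho\in\operatorname{Val}_{\mathbb C}(x)$, then $\mu_\theta(\rho)\in\operatorname{Sol}_{\mathbb C}(\theta)$. If $\rho\in\operatorname{Val}_{\mathbb R}(x)$, then $\mu_\theta(\rho)\in\operatorname{Sol}_{\mathbb R}(\theta^{(\tau)})$ for all large $\tau$.*

*Proof.* Let $\Sigma_O(\theta')=\Sigma_O(\theta)$. Every indicator lies on a missing edge to which the first case of (5) applies, and the covariance on this edge is nonzero. So $\omega'_{0,0}\ne0$, and $d'_i\ne0$ for every indicator $i$. Since each point has an indicator, $y=x(\theta')$ is defined.

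Put $r_i=d_i/d'_i$. Comparing (7) for $\theta$ and $\theta'$ gives

$$\rho_e=r_v/r_u\tag{8}$$

for every wire for $e$ from $u$ to $v$. Thus all occurring slopes are nonzero, and multiplying (8) around $u_1,\dots,u_s$ gives (4). So $y$ is a solution, and it is real if $\theta'$ is.

Let $\rho=\rho_{e^*}$ and $\Delta=\lambda'_j-\lambda_j$. Using (6) for $\theta$, the equations (6) for $\theta'$ and $i=u^*,v^*$ become

$$r_{u^*}(\omega_{0,j}-\Delta\alpha)=\omega'_{0,j}=r_{v^*}(\omega_{0,j}-\Delta\beta).\tag{9}$$

By (8), the two outer terms are equal iff $\Delta(\beta\rho-\alpha)=\omega_{0,j}(\rho-1)$. Here $\beta\rho=\alpha$ would force $\rho=1$ and hence $\alpha=\beta$, which is excluded. So $\lambda'_j=\mu_\theta(\rho)$. This proves the first item.

For the second item, let $y$ be a solution with $\rho_{e^*}=\rho$. By (4), we can assign nonzero numbers $r_u$ to the endpoints of the wires so that (8) holds. Inside a wire for $e$ from $u$ to $v$, put $r_a=1/r_u$, $r_b=r_v$, and $r_c=1/r_v$. Then

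$$r_ur_a=r_br_c=r_cr_v=1,\qquad r_ar_b=\rho_e.\tag{10}$$

We obtain $\theta'$ from $\theta$ by the following changes.

- Set $\lambda'_i=\lambda_i/r_i$ for each indicator $i$.
- Choose the $\omega'_{z,g}$ so that $x(\theta')=y$. If $y$ is real, choose the $\omega'_{g,g}$ so large that the hidden block of $\Omega'$ is positive definite.
- Set $\lambda'_j=\mu_\theta(\rho)$ and define $\omega'_{0,j}$ by (9).

It remains to choose the observed block $\Omega'_O$. We have $\Sigma_O(\theta')=C+T'\Omega'_OT'^T$, where $C$ does not depend on $\Omega'_O$ and $T'$ is the identity matrix with the additional entry $\lambda'_j$ in position $(j,q)$. Since $T'$ is invertible, exactly one symmetric $\Omega'_O$ gives $\Sigma_O(\theta')=\Sigma_O(\theta)$.

By (10), the right-hand side of (5) is the same for $\theta$ and $\theta'$ on every edge of a wire. So $\Omega'_O$ vanishes on these edges. By (6) and (9), it also vanishes at $u^*\leftrightarrow j$ and $v^*\leftrightarrow j$. Hence $\theta'\in\mathbb C^N$ is a parameter vector of $M(\mathcal S)$.

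If $y$ is real, we choose all $r_i$ real, and then $\theta'$ is real. Replacing $\theta$ by $\theta^{(\tau)}$ adds $\tau TT^T$ to $\Sigma_O$, where $T$ is defined like $T'$ with $\lambda_j$. We compensate by adding $\tau(T'^{-1}T)(T'^{-1}T)^T$ to $\Omega'_O$. For $\tau>0$, this matrix is positive definite, and its only off-diagonal entries belong to the present edge $q\leftrightarrow j$. As the hidden block is positive definite, so is $\Omega'$ for all large $\tau$. ∎

## 6 Identification and Graph Isomorphism

Our first slope system forces the ordinates to be a permutation of the abscissae.

**Lemma 12.** *Let $G=(X\cup Y,E)$ be a bipartite graph with $E\neq\emptyset$, let $g^*\in X$, and let $\Gamma$ be the group of automorphisms of $G$ that preserve $X$. In polynomial time, one can construct a slope system $\mathcal S$ such that the degree of $\lambda_j$ in $M(\mathcal S)$ is the size of the orbit $\Gamma g^*$.*

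*Proof.* Let $n=\max(|X|,|Y|)$. The red points are $X$ and $a_1,\dots,a_n$. The blue points are $Y$ and $b_1,\dots,b_n$. We take $e^*=(g^*,b_1)$ and, for all $k,l\le n$, the equations

$$\rho_{a_k,b_l}=1,\qquad\prod_{g\in X}\rho_{g,b_k}=1,\qquad\prod_{h\in Y}\rho_{a_k,h}=1,\qquad\prod_{(g,h)\in E}\rho_{g,h}=1 .$$

Let $x$ be generic and let $y$ be a complex solution. By the first family of equations, $y-x$ has the same value at all $a_k$ and $b_l$. Adding a constant to $y$ changes no slope, so we may assume that this value is zero.

The second family now says that the monic polynomials $\prod_{g\in X}(t-y_g)$ and $\prod_{g\in X}(t-x_g)$ agree at $n\ge|X|$ points. Hence they are equal. The third family gives the same for $Y$. Thus $y_g=x_{\pi(g)}$ on $X\cup Y$ for a permutation $\pi$ that preserves $X$. The last equation reads

$$\prod_{(g,h)\in\pi(E)}(x_g-x_h)=\prod_{(g,h)\in E}(x_g-x_h).$$

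Since $x$ is generic, this is an identity of polynomials. By unique factorization, $\pi(E)=E$.

Conversely, every $\pi\in\Gamma$ gives a solution. So $\operatorname{Val}_{\mathbb C}(x)$ consists of the distinct numbers $(x_g-x_{b_1})/(x_{g^*}-x_{b_1})$ with $g\in\Gamma g^*$. The claim follows from Observation 10 and Lemma 11. ∎

**Theorem 13.** *From two graphs, one can construct in polynomial time a tree-shaped SCM with hidden nodes and a parameter that has degree two if the graphs are isomorphic and degree one otherwise.*

*Proof.* We may assume that both graphs have $n\ge2$ vertices. To each of them, add an isolated vertex and then a vertex adjacent to all $n+1$ others. Call the latter vertices $g_1$ and $g_2$. They are the only vertices with $n+1$ neighbours in the disjoint union. So the orbit of $g_1$ is $\{g_1,g_2\}$ if the given graphs are isomorphic and $\{g_1\}$ otherwise. Apply Lemma 12 to the vertex-edge incidence graph of the union. ∎

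## 7 Signs and Crossings

Over the reals, slope systems can also express inequalities. Let $e^*$ consist of two new points and add the equation $\rho_{e^*}^2=1$. We encode a *sign condition* on a pair $e$ with the help of a pair $\hat e$ of two further new points:

$$\rho_e>0\quad\text{by}\quad\rho_e=\rho_{\hat e}^2,\qquad\qquad\rho_e<0\quad\text{by}\quad\rho_e=\rho_{e^*}\rho_{\hat e}^2 .\tag{11}$$

The slopes of the new pairs can be chosen freely. Therefore $-1\in\operatorname{Val}_{\mathbb R}(x)$ iff the remaining points have real ordinates that satisfy their equations and sign conditions.

We use this to say that a segment crosses a line. The difficulty is that the abscissae are generic, so no point can be required to lie on the intersection.

From now on, we write points as capital letters and identify them with their positions in the plane. For red points $P,P',Q,Q'$, the gadget $\operatorname{Cross}(P,P';Q,Q')$ has a new red point $Z$ and new blue points $C_0,\dots,C_3$. Its conditions are

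$$\rho_{Q,C_0}=\rho_{Z,C_0}=\rho_{Q',C_0}<0,\qquad\rho_{P,C_3}=\rho_{P',C_3}>0,\tag{12}$$

together with the following signs of slopes.

| | $Q$ | $Z$ | $Q'$ |
|---|---|---|---|
| $C_1$ | $+$ | $+$ | $-$ |
| $C_2$ | $-$ | $+$ | $+$ |
| $C_3$ | $-$ | $+$ | $-$ |

**Lemma 14.**

1. *If points with distinct abscissae satisfy these conditions, then $Q$ and $Q'$ lie strictly on opposite sides of the line $PP'$.*
2. *Suppose that $PP'$ has positive slope, $QQ'$ has negative slope, and $Q,Q'$ lie strictly on opposite sides of $PP'$. Then the five new points can be placed so that the conditions hold. After any sufficiently small change of the nine abscissae, the conditions can be restored by changing only the ordinates of the new points.*

*Proof.* Let $L$ be a line of negative slope and let $C$ be any point. The function $f_C(X)=(x_X-x_C)(y_X-y_C)$ has the sign of the slope between $X$ and $C$. On $L$, it is a strictly concave quadratic function. Hence $I_C=\{X\in L:f_C(X)\ge0\}$ is an interval.

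In the first item, (12) puts $Q,Z,Q'$ on a line $L$ of negative slope. The interval $I_{C_1}$ contains $Q$ and $Z$ but not $Q'$, so $Q'$ is not between $Q$ and $Z$. Likewise, $I_{C_2}$ shows that $Q$ is not between $Z$ and $Q'$. Thus $Z$ is between $Q$ and $Q'$.

The interval $I_{C_3}$ contains $Z$ but neither $Q$ nor $Q'$, so it lies in the open segment $QQ'$. By (12), the line $PP'$ has positive slope and passes through $C_3$. Its intersection with $L$ therefore belongs to $I_{C_3}$. This proves the first item.

For the second item, let $L$ be the line $QQ'$ and let $Z$ be its intersection with $PP'$. Take $C_0\in L\setminus\{Q,Z,Q'\}$. Take $C_3\notin\{P,P',Z\}$ on $PP'$, so close to $Z$ that its slopes to $Q$ and $Q'$ are negative.

For distinct $X_1,X_2\in L$ and $C=(x_{X_1},y_{X_2})$, the function $f_C$ on $L$ is positive strictly between $X_1$ and $X_2$ and negative outside the closed segment. Suitable choices of $X_1,X_2$ give $C_1$ and $C_2$.

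After a small change of the abscissae, move $Z$ and $C_0$ vertically onto the new line $QQ'$, and move $C_3$ vertically onto the new line $PP'$. This restores the equations. The inequalities are strict and persist by continuity. ∎

## 8 The Final Reduction

Algorithm 1 turns an instance of the problem in Theorem 2 into an identification problem. For each line $P_aP_b$, it uses two reference points $S^{+1}_{a,b}$ and $S^{-1}_{a,b}$, one for each side.

> **Algorithm 1** (From orientations to an SCM)
>
> **Input:** An alternating map $\chi$ on the triples of $\{1,\dots,m\}$, $m\ge3$.
>
> **Output:** A tree-shaped SCM with hidden nodes and a parameter $\lambda_j$.
>
> 1. Create a pair $e^*$ with the equation $\rho_{e^*}^2=1$.
> 2. Create red points $P_1,\dots,P_m$, and red points $S^{+1}_{a,b},S^{-1}_{a,b}$ for all $a<b$.
> 3. For all $a<b$, add $\operatorname{Cross}(P_a,P_b;S^{+1}_{a,b},S^{-1}_{a,b})$.
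> 4. For all $a<b$ and $c\notin\{a,b\}$, add $\operatorname{Cross}(P_a,P_b;P_c,S^{-\chi(a,b,c)}_{a,b})$.
> 5. Encode all sign conditions by (11). Call the resulting slope system $\mathcal S$.
> 6. Return $M(\mathcal S)$ and $\lambda_j$.

**Theorem 15.** *Deciding whether a parameter of a tree-shaped SCM with hidden nodes is generically identifiable is $\forall\mathbb R$-complete. Hardness holds for trees of depth three in which the parameter has degree two and both of its complex solutions are real numbers given by explicit FASTPs in sixteen covariances.*

*Proof.* Let $U=\{\theta\in\Theta:|\operatorname{Sol}_{\mathbb R}(\theta)|>1\}$. For the upper bound, we argue as Dörfler et al. (2024). The set $U$ has an existential description of polynomial size: quantify over $\theta'$ and both full covariance matrices, write (1) as $(I-\Lambda)^T\Sigma(I-\Lambda)=\Omega$, and express positive definiteness by Cholesky factors. The parameter is generically identifiable iff $\dim U<N$. By Theorem 3, this condition is in $\forall\mathbb R$.

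For hardness, we show that the output of Algorithm 1 is generically identifiable iff $\chi$ is not realizable.

Assume first that $\lambda_j$ is not generically identifiable. Then $U$ contains a regular $\theta$. Since $\rho_{e^*}^2=1$, Lemma 11(1) gives $-1\in\operatorname{Val}_{\mathbb R}(x(\theta))$. So there is a real configuration with distinct abscissae that satisfies all gadgets.

By Lemma 14(1), the points $S^{+1}_{a,b}$ and $S^{-1}_{a,b}$ are on opposite sides of $P_aP_b$, and $P_c$ is strictly on the side of $S_{a,b}^{\chi(a,b,c)}$. In particular, no three of the $P_a$ are collinear. Let $\chi'$ be their orientation map. The product $\chi\chi'$ depends only on the unordered triple, and we have just seen that it agrees on triples that share two elements. Hence it is constant. The points or their mirror images realize $\chi$.

Assume conversely that $\chi$ is realizable. After a small perturbation, the points $P_a$ have distinct abscissae. After a shear $(x,y)\mapsto(x,y+cx)$ with large $c$, all lines $P_aP_b$ have positive slope. Neither step changes the orientations.

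For large $R$, the points $(-R,R)$ and $(R,-R)$ lie on opposite sides of each of these lines. They have negative slope to each other and to every $P_c$. For each $a<b$, we place $S^{+1}_{a,b}$ at the one that forms a positively oriented triangle with $P_a,P_b$, and $S^{-1}_{a,b}$ at the other. Lemma 14(2) now applies to every gadget. As different gadgets have different new points, $-1\in\operatorname{Val}_{\mathbb R}(x)$ for all $x$ in a nonempty open set.

By Observation 10, there is a nonempty open set $W$ of regular $\theta$ with $-1\in\operatorname{Val}_{\mathbb R}(x(\theta))$ and $\alpha\ne-\beta$. Since $\mu_\theta(-1)\neq\lambda_j$, Lemma 11(2) shows that every $\theta\in W$ has $\theta^{(\tau)}\in U$ for some integer $\tau$. Thus countably many translates of $U$ cover $W$. So $U$ has positive measure, and $\lambda_j$ is not generically identifiable.

It remains to find the two candidates. Over $\mathbb C$, the value $\rho_{e^*}=-1$ is always possible: keep $y=x$ on the points from steps 2 to 4, and choose $\rho_{\hat e}\in\{1,\sqrt{-1}\}$ in (11). By Lemma 11, for generic $\theta$, the set $\operatorname{Sol}_{\mathbb C}(\theta)$ consists of the two real numbers $\mu_\theta(\pm1)$.

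Let $\kappa_1,\kappa_2$ be the quantities (7) of the two wires of the equation $\rho_{e^*}^2=1$. Let $\kappa^*$ be that of the wire from $u^*$ to $v^*$. With $e^*=(g,h)$, we have $\kappa_1\kappa_2=(x_g-x_h)^2$ and $\kappa^*=(x_g-x_h)\,d_{v^*}/d_{u^*}$. Solving (6) for $\lambda_j$ gives

$$\lambda_j=\frac{\sigma_{v^*,j}-\gamma\,\sigma_{u^*,j}}{\sigma_{v^*,q}-\gamma\,\sigma_{u^*,q}}\qquad\text{with}\qquad\gamma=\frac{d_{v^*}}{d_{u^*}}=\pm\frac{\kappa^*}{\sqrt{\kappa_1\kappa_2}} .$$

The two denominators are $d_{v^*}(\beta-\alpha)$ and $d_{v^*}(\beta+\alpha)$, which are generically nonzero. The same calculation applies to every $\theta'$ with the same observed covariances, so the two signs give the two solutions. After clearing fractions, they are FASTPs in sixteen covariances. ∎

Algorithm 1 creates $O(m^3)$ gadgets of constant size, and each slope in an equation costs four indicators. The model therefore has $O(m^3)$ nodes and is computed in polynomial time. In particular, a randomized polynomial-time test for generic identifiability in trees with hidden nodes would imply $\mathsf{NP}\subseteq\mathsf{BPP}$.
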